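# Matrix FedAdamom: Adaptive Momentum for Quadratically Faster Flat Minima Selection in Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive momentum was introduced to speed up training while keeping SGD's preference for flat minima. We prove that, in matrix form, it does much more than keep this preference. On a manifold of minimizers, FedAvg and FedAvgM with step size $\eta$ need order $\eta^{-2}$ rounds to move toward flatter solutions. We show that the matrix form of FedAdamom with clipping level $\epsilon$ multiplies this speed by exactly $(2-\epsilon)/\epsilon$. When $\epsilon$ is proportional to $\eta$, the time scale falls to $\eta^{-1}$, and the limit is a damped Newton equation whose potential is the trace of the Hessian. A variant that uses one aggregated update and $O(d)$ work per round has the log-determinant of the nonzero Hessian spectrum as its exact potential. Both methods locate a nondegenerate, locally flattest minimizer to squared error $O(\log T/T)$ in $T$ rounds. This is optimal up to the logarithm: no algorithm can guarantee training loss $o(1/T)$, even if it may return any minimizer.

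## 1. Introduction

Hou et al. [12] proposed FedAdamom, a server optimizer that uses the second moment of the updates to set the momentum coefficient. The idea comes from Adai [19]. Directions with little gradient noise receive heavy momentum, and noisy directions receive light momentum.

Their diffusion analysis gives FedAdamom the same escape exponent from an isolated valley as FedAvg. This leaves open the question that motivates the method: *can adaptive momentum select flat minima better than FedAvg, and by how much?*

We answer it for overparameterized models, whose minimizers form a manifold. As in the diffusion analysis of [12], we take one local step and a noise covariance proportional to the Hessian. Our contributions are as follows.

- **Fixed clipping.** We derive the limiting motion for any smooth state-dependent momentum matrix. Adapting in the eigenbasis of the second moment accelerates FedAvg by the factor $(2-\epsilon)/\epsilon$. Adapting coordinate by coordinate gives a speed that stays bounded as $\epsilon\to0$ (Theorem 1 and Corollary 1).
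- **A faster time scale.** With $\epsilon=\gamma\eta$, a class of matrix rules follows a second-order equation along the manifold in $O(\eta^{-1})$ rounds, while the training loss remains $O(\eta)$. We identify the potential exactly for two rules (Theorem 2).
- **Optimal rate.** Up to a logarithm, these two rules find a locally flattest minimizer as fast as any method can find an arbitrary minimizer (Theorems 3 and 4).

## 2. Related Work

**Flat minima selection.** SGD with label noise decreases the trace of the Hessian [3, 5]. Building on Katzenberger [13], Li, Wang and Arora [15] showed that its limit is a gradient flow on the time scale $\eta^{-2}$. Constant momentum has the same limit [17]. The heavy-ball speedup of [4] retains this scale when measured in the effective step size. Local steps strengthen the drift by a factor of at most the number of workers [9, 10]. Adam changes the notion of sharpness, again on the scale $\eta^{-2}$ [14, 20]. To our knowledge, no earlier result obtains selection on the scale $\eta^{-1}$ from momentum.

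**Explicit flattening.** SAM with a small radius $\rho$ acts on the scale $\eta^{-1}\rho^{-2}$ [18]. Ahn et al. [1] give complexity bounds using noiseless gradients at perturbed points. The closest work in aim is [16], which accelerates SAM by raising the learning rate along flat Hessian directions. Our mechanism is different: in our model, the gradient has no component in the subspace that receives heavy momentum.

**Borrowed ideas.** Noise-induced drift under state-dependent friction is known in physics [11], as is the log-determinant potential of a constrained thermal system [6]. Projecting momentum away from the current sample gradients appears in SPRING [8], where it serves to solve linear systems. Our proofs use the projection map of [13, 15] and Poisson-equation averaging [2].

## 3. Preliminaries

### 3.1. Problem Setting

A total of $N$ samples is divided among the clients in any way. Let $r:\mathbb R^d\to\mathbb R^N$, with $d>N$, be the smooth vector of residuals, and let $f=\frac12|r|^2$. Write $J$ for the Jacobian of $r$, and set
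$$H=J^\top J,\qquad \Theta=JJ^\top .$$
We work on an open set $\mathcal O$ where $J$ has rank $N$. The minimizers there form the manifold $\Gamma=\{x\in\mathcal O:r(x)=0\}$. On $\Gamma$, the matrix $H$ is the Hessian of $f$, and its nonzero eigenvalues are those of $\Theta$.

Let $P(x)$ be the orthogonal projector onto $\ker J(x)$, and let $P^\perp=I-P$. On $\Gamma$, $P$ projects onto the tangent space, and we write $\nabla_\Gamma=P\nabla$.

The aggregated update in round $t$ is
$$g_t=J(x_t)^\top w_t,\qquad w_t=S_t\,(r(x_t)+z_t).$$
The matrix $S_t$ records client sampling and mini-batching, and $z_t$ is label noise.

**Assumption 1.** The sequences $(S_t)$ and $(z_t)$ are i.i.d. and independent of each other. The matrix $S_t$ is $\kappa$ times the diagonal indicator of a nonempty random set that contains each sample with probability $1/\kappa$. The entries of $z_t$ are i.i.d., with mean zero, variance $\sigma^2$, finite moments of all orders, and a density with finite Fisher information $\mathcal I$.

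Thus $\mathbb E g=\nabla f$. On $\Gamma$ we have $\mathbb E gg^\top=\theta H$, where $\theta=\kappa\sigma^2$.

### 3.2. Adaptive Momentum Rules

Let $\eta$ be the product of the server and local learning rates, and let $m_{-1}=0$. FedAdamom has the form
$$m_t=\beta_tm_{t-1}+(I-\beta_t)g_t,\qquad x_{t+1}=x_t-\eta m_t,\tag{1}$$
$$\beta_t=\operatorname{Clip}\big(I-V_t/\bar v_t;\,0,\,1-\epsilon\big),\qquad \bar v_t=\operatorname{tr}V_t/d .$$
The implementation in [12] takes $V_t$ to be a diagonal moving average. The diffusion analysis there treats each Hessian eigendirection as a coordinate. We therefore allow a full matrix $V_t$ and clip eigenvalues.

We study three rules, all of the form
$$m_t=(1-\epsilon)(I-A_t)m_{t-1}+g_t,\qquad x_{t+1}=x_t-\eta m_t.\tag{2}$$

**(P) Projection:** $A_t=P^\perp(x_t)$. This is (1) with $V_t=\mathbb E[g_tg_t^\top\mid x_t]$ whenever the nonzero eigenvalues of $V_t$ are at least $\bar v_t$. That condition holds near $\Gamma$ if $d>N\operatorname{cond}(\Theta)$.

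**(R) Rank one:** $A_t=g_tg_t^\top/|g_t|^2$. This is exactly (1) with $V_t=g_tg_t^\top$.

**(S) Square root:** $A_t=I-(I-g_tg_t^\top/L^2)^{1/2}$. For this variant we assume bounded label noise, and that the essential supremum of $|g|$ is below $L$ at each point of $\mathcal O$. Explicitly,
$$m_t=(1-\epsilon)\Big(m_{t-1}-\frac{\langle g_t,m_{t-1}\rangle\, g_t}{L^2+L\sqrt{L^2-|g_t|^2}}\Big)+g_t .$$

Rules (R) and (S) use only the aggregated update. They need $O(d)$ server work and no extra communication.

**Definition 1.** A rule $A_t=A(x_t,w_t)$ is *admissible* if:

1. $A$ is symmetric, $0\preceq A\preceq I$, and $AP=0$;
2. $\mathbb EA$ is positive definite on the range of $P^\perp$;
3. $\mathbb EA$, $\mathbb E[A\otimes A]$ and $\mathbb E[A\otimes g]$ are locally Lipschitz in $x$.

Section A.1 checks that all three rules are admissible.

## 4. Flat Minima Selection

### 4.1. Fixed Clipping Level

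**Theorem 1.** *Run (1) from $x_0\in\Gamma$ with $\beta_t=\beta(x_t)$, where $\beta$ is a symmetric $C^2$ matrix field with $0\preceq\beta\preceq(1-\epsilon)I$ and $\epsilon>0$ is fixed. Let $D=(I-\beta)^{-1}\beta$, and let $Q$ solve*
$$Q=\beta Q\beta+\theta(I-\beta)H(I-\beta).$$
*Suppose that*
$$\dot X=-\frac\theta4\nabla_\Gamma\operatorname{tr}H+P\sum_{j=1}^d(\partial_jD)\,Qe_j,\qquad X(0)=x_0,\tag{3}$$
*has a solution in $\Gamma$ on $[0,\bar\tau]$. Then $\max_{t\le\bar\tau/\eta^2}|x_t-X(\eta^2t)|\to0$ in probability as $\eta\to0$.*

For FedAvg and FedAvgM, $D$ is constant, and (3) is the known flow of [15, 17].

**Corollary 1.** *(a) For rule (P), the limit is*
$$\dot X=-\frac{2-\epsilon}{\epsilon}\cdot\frac\theta4\,\nabla_\Gamma\operatorname{tr}H .$$
*(b) Let $I-\beta=\operatorname{diag}(\chi(v_i/\bar v))$, where $v_i=\mathbb Eg_i^2$, $\bar v$ is the mean of the $v_i$, and $\chi$ is a smooth clipping function with values in $[\epsilon,1]$ and $0\le y\chi'(y)\le2\chi(y)$. Then the right side of (3) is bounded on compact subsets of $\Gamma$, uniformly in $\epsilon$.*

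At the default $\epsilon=10^{-3}$ of [12], the factor in (a) is $1999$.

The mechanism is geometric. A noisy update places momentum in the range of $J^\top$. The resulting step rotates this space by $O(\eta)$, so part of the momentum is left in $\ker J$. That part has mean $\frac{\eta\theta}2\nabla_\Gamma\operatorname{tr}H$ to leading order, and it survives for $1/\epsilon$ rounds. Scalar momentum $1-\epsilon$ gains nothing, because it also reduces the variance of the momentum by a factor of order $\epsilon$.

### 4.2. Clipping Proportional to the Step Size

For an admissible rule and $x\in\Gamma$, let $Q=J^\top\Lambda J$ be the unique solution of this form to
$$Q=\mathbb E[(I-A)Q(I-A)]+\theta H.\tag{4}$$
Define a tangent vector field $F$ by
$$\langle F,v\rangle=\tfrac12\operatorname{tr}(\Lambda\,\partial_v\Theta),\qquad v\in\ker J.\tag{5}$$

**Theorem 2.** *Run (2) from $x_0\in\Gamma$ with an admissible rule and $\epsilon=\gamma\eta$, where $\gamma>0$. Suppose that*
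$$P\ddot X+\gamma\dot X+F(X)=0,\qquad X(0)=x_0,\quad\dot X(0)=0,\tag{6}$$
*has a solution in $\Gamma$ on $[0,\bar\tau]$. For every $p\ge2$ there is $C_p$ such that, for small $\eta$ and $1\le\lambda\le\eta^{-1/2}$,*
$$\mathbb P\Big(\max_{t\le\bar\tau/\eta}|x_t-X(\eta t)|>\lambda\sqrt\eta\Big)\le C_p\lambda^{-p}.$$
*Moreover, $\Lambda\succeq\theta I$. For rules (P) and (S), we have $F=\nabla_\Gamma W$ with*
$$W_{\rm P}=\frac\theta2\operatorname{tr}H,\qquad W_{\rm S}=\frac{L^2}2\log\det\Theta.\tag{7}$$

Since $\Lambda\succ0$, every admissible rule, including (R), pushes against any direction in which $\Theta$ increases in the semidefinite order. The potential $W_{\rm S}$ does not depend on the noise level, the batch size, the participation rate or the partition of the data.

## 5. Convergence Analysis

**Theorem 3.** *Use rule (P) or (S) with $\epsilon=\gamma\eta$, and let $W$ be its potential. Let $\mathcal C$ be a compact connected component of a sublevel set of $W$ on $\Gamma$. Suppose that $x^\star$ is the only critical point of $W|_\Gamma$ in $\mathcal C$, and that it is a nondegenerate minimum.*

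*Then there are a neighborhood $\mathcal X$ of $\mathcal C$ in $\mathbb R^d$ and a constant $C$ with the following property. For every $q\ge2$, all small $\eta$ and every $x_0\in\mathcal X$, there is an event $\mathcal E$ of probability at least $1-\eta^q$ such that*
$$\mathbb E\big[(|x_t-x^\star|^2+f(x_t))\,\mathbf 1_{\mathcal E}\big]\le C\eta\qquad\text{whenever}\quad \frac C\eta\log\frac1\eta\le t\le\eta^{-q}.$$
*In particular, $\eta=C\log T/T$ gives error $O(\log T/T)$ after $T$ rounds.*

For comparison, Theorem 1 shows that FedAvg and FedAvgM with a constant step size need $\eta\gtrsim T^{-1/2}$ just to move a fixed distance along $\Gamma$. Their usual noise floor is of order $\eta$.

**Theorem 4.** *Fix any $r$ and let $\delta=(\mathcal IT)^{-1/2}$. Consider any algorithm that observes $T$ updates at adaptively chosen points. On at least one of the two problems with residuals $r$ and $r-\delta e_1$, its output has training loss at least $1/(8\mathcal IT)$ with probability at least $1/4$. This holds even if the algorithm knows $J$.*

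Near a minimizer, $f$ is at most a constant times the squared distance to it. The lower bound therefore applies to squared distance as well.

**A global example.** Consider the two-layer network studied in [7]:
$$r_i(x)=\sum_{j=1}^k\phi(\langle x^{(j)},b_i\rangle)-y_i,\qquad\phi(s)=s+s^3,$$
where $k\ge2$ and the inputs $b_i$ form a basis of $\mathbb R^N$. Since $\phi'\ge1$, the matrix $\Theta$ is uniformly positive definite.

In the coordinates $q_{ij}=\phi(\langle x^{(j)},b_i\rangle)$, the manifold $\Gamma$ is affine. Also $\operatorname{tr}H=\sum_{i,j}|b_i|^2\zeta(q_{ij})$, where $\zeta=(\phi')^2\circ\phi^{-1}$ is coercive and $\zeta''=12/(\phi'\circ\phi^{-1})>0$. Hence Theorem 3 applies to rule (P) on every nonempty sublevel set, and $x^\star$ is the globally flattest interpolant.

From any initial point, gradient flow converges to a point of $\Gamma$, and FedAvg tracks this flow for $O(\eta^{-1})$ rounds. Such a warm-up followed by rule (P) reaches $x^\star$ to squared error $O(\eta)$, in probability, in $O(\eta^{-1}\log\eta^{-1})$ rounds in total.

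## 6. Conclusion

Matrix adaptive momentum changes flat minima selection from a first-order motion over $\eta^{-2}$ rounds into a second-order motion over $\eta^{-1}$ rounds. The resulting rate is optimal up to a logarithm and is attained with $O(d)$ server work per round.

Our results concern one local step, squared loss with label noise, and a Jacobian of full rank. The constants depend on the problem, including $N$ and the conditioning of $\Theta$. Corollary 1(b) treats the diagonal rule with its expected second moment, so it does not cover the moving average implemented in [12]. We prove statements about sharpness and training loss, and make no claim about test accuracy.

# Supplementary Material

## A. Diffusion Dynamics

### A.1. Conventions and Basic Identities

Each proof fixes a compact set $\mathcal K$ and stops the process at its first exit time $\nu$. We write $Y_t=O(\delta)$ if
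$$\sup_t\|Y_t\mathbf 1_{t<\nu}\|_{L^p}\le C_p\delta\quad\text{for every finite }p.$$
Such bounds multiply, by Hölder's inequality. The symbol $\mathbb E_t$ conditions on the rounds before $t$. The symbol $\xi_t$ denotes an $O(1)$ martingale difference, which may change from line to line.

We multiply all coefficient functions by a smooth, compactly supported cutoff with values in $[0,1]$ that equals $1$ near $\mathcal K$. Taylor and Lipschitz bounds then also apply to the step that leaves $\mathcal K$.

Differentiating $P^2=P$ and $PJ^\top=0$ gives
$$P(\partial_vP)P=P^\perp(\partial_vP)P^\perp=0,\qquad(\partial_vP)J^\top=-P(\partial_vJ)^\top.\tag{8}$$

**Lemma 1.** *If $m=J^\top\omega$, then $(\partial_mP)m\in\ker J$, and for every $v\in\ker J$,*
$$\langle v,(\partial_mP)m\rangle=-\tfrac12\,\omega^\top(\partial_v\Theta)\,\omega .$$

*Proof.* By (8), $(\partial_mP)m=-P(\partial_mJ)^\top\omega$. Symmetry of second derivatives gives $(\partial_mJ)v=(\partial_vJ)m$. The inner product is therefore $-\omega^\top(\partial_vJ)J^\top\omega$, which is the stated expression. □

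**Admissibility of the three rules.** Condition 1 is immediate. So are conditions 2 and 3 for (P).

For (R) and (S), $A$ is a positive multiple of $gg^\top$. Since $\mathbb Egg^\top\succeq\theta H$, condition 2 follows.

For (S), $A$ is locally a smooth function of $x$ and the bounded noise, which gives condition 3.

For (R), we have $|J^\top w|\ge c|w|$ locally. Hence $A(x,w)$ is Lipschitz in $x$, uniformly in $w\ne0$. The law of $w$ is locally Lipschitz in $r(x)$ for the total variation norm weighted by $1+|w|$. Indeed, the noise density $\varrho$ satisfies
$$\int(1+|z|)\,|\varrho'(z)|\,dz\le\big(\mathcal I\;\mathbb E(1+|z|)^2\big)^{1/2}.$$
These two facts give condition 3.

### A.2. Proof of Theorem 1

*Proof.* Let $\Phi(x)$ be the limit of gradient flow started at $x$. We use the following facts from [15], which apply because the rank of the Hessian equals the codimension of $\Gamma$. The map $\Phi$ is $C^2$ near $\Gamma$ and satisfies $\partial\Phi\,\nabla f=0$. On $\Gamma$,
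$$\Phi(x)=x,\qquad\partial\Phi=P,\qquad\partial^2\Phi[H]=-\tfrac12\nabla_\Gamma\operatorname{tr}H.$$

Set $y_t=x_t-\eta D(x_t)m_{t-1}$. Let $\mathcal K$ be a small compact neighborhood of the arc $X([0,\bar\tau])$, and stop when $x_t$ or $y_t$ leaves it.

**Step 1: removing the momentum.** Since $\|\beta\|\le1-\epsilon$, we have $m_t=O(1)$. Equation (1) is equivalent to $m_t=g_t-D(x_t)(m_t-m_{t-1})$. Therefore
$$y_{t+1}=y_t-\eta g_t+\eta^2(\partial_{m_t}D)m_t+O(\eta^3).\tag{9}$$

**Step 2: distance to $\Gamma$.** By (9),
$$r(y_{t+1})=(I-\eta\Theta(x_t))\,r(y_t)+\eta\xi_t+O(\eta^2).$$
For an integer $p\ge1$, let $s_t=\mathbb E[|r(y_t)|^{2p}\mathbf 1_{t\le\nu}]$. Expand the $2p$-th power. The term linear in $\xi_t$ has mean zero, and Young's inequality bounds the other terms, giving
$$s_{t+1}\le(1-c\eta)s_t+C\eta^{p+1}.$$
Thus $r(y_t)$ and $r(x_t)$ are $O(\sqrt\eta)$. Near the arc, $|y-\Phi(y)|\le C|r(y)|$. A union bound with large $p$ shows that $x_t-\Phi(y_t)\to0$ in probability, uniformly for $t\le\nu\wedge\bar\tau\eta^{-2}$.

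**Step 3: motion along $\Gamma$.** Taylor's formula gives
$$\Phi(y_{t+1})-\Phi(y_t)=-\eta\,\partial\Phi(y_t)g_t+\eta^2\Big(\tfrac12\partial^2\Phi[g_tg_t^\top]+\partial\Phi\,(\partial_{m_t}D)m_t\Big)+o(\eta^2),$$
with the remainder measured in $L^1$, uniformly in $t$.

The first term has conditional mean
$$-\eta\big(\partial\Phi(y_t)-\partial\Phi(x_t)\big)\nabla f(x_t)=O(\eta^{5/2}).$$
Its martingale part is $O(\eta^{3/2})$, because $\partial\Phi\,J^\top$ vanishes on $\Gamma$. Both parts are negligible over $\bar\tau\eta^{-2}$ rounds.

Next, $g_tg_t^\top=\theta H(x_t)+\xi_t+O(\sqrt\eta)$. This produces the first term of (3).

For the remaining term, put $Y_t=m_tm_t^\top$ and $\mathcal L_tY=\beta(x_t)Y\beta(x_t)$. Expanding (1) and using $\mathbb E_tg_t=O(\sqrt\eta)$ yields
$$Y_t-Q(x_t)=(I-\mathcal L_t)^{-1}\mathcal L_t\,(Y_{t-1}-Y_t)+\xi_t+O(\sqrt\eta).$$
The quantity $\partial\Phi\,(\partial_{m_t}D)m_t$ is linear in $Y_t$, and all coefficients change by $O(\eta)$ per round. Summation by parts therefore lets us replace $Y_t$ by $Q(x_t)$, with total error $o(1)$. This produces the second term of (3).

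The vector field in (3) is locally Lipschitz. Gronwall's inequality gives uniform convergence up to $\nu\wedge\bar\tau\eta^{-2}$. Since the arc lies in the interior of $\mathcal K$, it follows that $\mathbb P(\nu\le\bar\tau\eta^{-2})\to0$. □

### A.3. Proof of Corollary 1

*Proof.* (a) Here $\beta=(1-\epsilon)P$, so $D=\frac{1-\epsilon}\epsilon P$ and $Q=\theta H$. By Lemma 1, the second term of (3) equals $-\frac{1-\epsilon}\epsilon\cdot\frac\theta2\nabla_\Gamma\operatorname{tr}H$. Adding the first term proves the claim.

(b) Put $\alpha_i=\chi(v_i/\bar v)$. Then
$$Q_{ij}=\frac{\theta H_{ij}\,\alpha_i\alpha_j}{\alpha_i+\alpha_j-\alpha_i\alpha_j}.$$
Before projection, the $i$-th coordinate of the second term of (3) is
$$-\theta\sum_j(\partial_j\log\alpha_i)\,H_{ij}\,\frac{\alpha_j}{\alpha_i+\alpha_j-\alpha_i\alpha_j}.$$
The fraction is at most $1$. Cauchy–Schwarz gives $|\nabla v_i|\le C\sqrt{v_i}$, so $|\nabla\log\alpha_i|\le C(1+v_i^{-1/2})$. On $\Gamma$ we have $v_i=\theta H_{ii}$, so $|H_{ij}|\le C\sqrt{v_i}$. Each summand is thus bounded independently of $\epsilon$, and it vanishes if $v_i=0$. □

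### A.4. Proof of Theorem 2

Let $G=\Theta^{1/2}$ and $U=J^\top G^{-1}$. The columns of $U$ form an orthonormal basis of the range of $P^\perp$. Split the momentum by
$$u_t=P(x_t)m_{t-1},\qquad n_t=U(x_t)^\top m_{t-1},$$
and set
$$Z_t=(x_t,u_t),\qquad a_t=U^\top A_tU,\qquad c_t=U^\top g_t,\qquad\tilde n_t=(I-a_t)n_t+c_t .$$
Let $\mathcal K\subset\mathcal O\times\mathbb R^d$ be compact, and let $\nu$ be the exit time of $Z_t$. On $\mathcal K$ we have $\bar a:=\mathbb Ea\succeq\kappa_0I$ for some $\kappa_0\in(0,1)$. Since $0\preceq a\preceq I$,
$$\mathbb E(I-a)^2\preceq(1-\kappa_0)I.\tag{10}$$

For fixed $x$, define
$$(\mathsf T_xk)(n)=\mathbb E\,k((I-a)n+c)$$
on polynomials $k$ of degree at most two. This operator is block triangular with respect to degree. Its diagonal blocks are $1$, $I-\bar a$, and $\mathcal L:M\mapsto\mathbb E[(I-a)M(I-a)]$. By (10), $\mathcal L$ has norm at most $\sqrt{1-\kappa_0}$ for the Frobenius norm.

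Hence $I-\mathsf T_x$ is invertible modulo constants. By admissibility, its inverse is locally Lipschitz in $x$. In particular, there is a unique linear functional $\pi_x$ with $\pi_x1=1$ and $\pi_x\mathsf T_x=\pi_x$. Since $\mathbb Ec=Gr$,
$$\pi_x(n)=\bar a^{-1}Gr.\tag{11}$$

Define
$$h(Z,n)=\big(-m,\;-\gamma u-(\partial_mP)m\big)\quad\text{with }m=u+U(x)n,$$
and let $\bar h(Z)=\pi_xh(Z,\cdot)$. Let $\Psi_\tau$ be the flow of $\bar h$, cut off outside a neighborhood of $\mathcal K$.

**Lemma 2.** *For all $p\ge2$ and $\bar\tau>0$, uniformly in the deterministic time $t_0$,*
$$\Big\|\mathbf 1_{t_0<\nu}\max_{t_0\le t\le\nu\wedge(t_0+\bar\tau/\eta)}\big|Z_t-\Psi_{\eta(t-t_0)}(Z_{t_0})\big|\Big\|_{L^p}\le C\sqrt\eta .$$

*Proof.* **Step 1: moments.** For $t<\nu$, equation (2) reads
$$m_t=(1-\epsilon)\big(u_t+U(I-a_t)n_t\big)+Uc_t.\tag{12}$$
Thus $|n_{t+1}|\le|m_t|\le|(I-a_t)n_t|+|u_t|+|c_t|$. By (10) and $\|I-a_t\|\le1$,
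$$\mathbb E_t|(I-a_t)n_t|^p\le(1-\kappa_0)|n_t|^p.$$
Consequently,
$$\|n_{t+1}\mathbf 1_{t<\nu}\|_{L^p}\le(1-\kappa_0)^{1/p}\|n_t\mathbf 1_{t<\nu}\|_{L^p}+C_p .$$
So $n_t$, $n_{t+1}$, $\tilde n_t$ and $m_t$ are all $O(1)$.

**Step 2: one round.** Since $\epsilon=\gamma\eta$, equation (12) gives $m_t=u_t+U\tilde n_t+O(\eta)$ and $P(x_t)m_t=(1-\gamma\eta)u_t$. Expanding $U$ and $P$ at $x_{t+1}=x_t-\eta m_t$, we obtain
$$n_{t+1}=\tilde n_t+O(\eta),\qquad Z_{t+1}=Z_t+\eta\,h(Z_t,\tilde n_t)+O(\eta^2).\tag{13}$$

**Step 3: averaging.** Solve the Poisson equation
$$\mathsf T_xh=\bar h+\psi-\mathsf T_x\psi$$
for a quadratic polynomial $\psi(Z,\cdot)$ without constant term. Its coefficients are Lipschitz in $Z$. Put $\psi_t=\psi(Z_t,n_t)$. The conditional mean of $(h+\psi)(Z_t,\tilde n_t)$ is $\bar h(Z_t)+\psi_t$. By (13), $\psi(Z_t,\tilde n_t)=\psi_{t+1}+O(\eta)$. Hence
$$Z_{t+1}=Z_t+\eta\bar h(Z_t)+\eta(\psi_t-\psi_{t+1})+\eta\xi_t+O(\eta^2).$$

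Sum over at most $\bar\tau/\eta$ rounds and take the maximum over the endpoint. In $L^p$:

- the martingale contributes at most $C\sqrt\eta$, by Burkholder's inequality;
- the telescoping term contributes at most $C\eta\cdot\eta^{-1/p}\le C\sqrt\eta$;
- the remainders contribute at most $C\eta$.

The Euler scheme for the bounded Lipschitz field $\bar h$ has error at most $C\eta$. Gronwall's inequality completes the proof. □

**Lemma 3.** *The equation $\dot Z=\bar h(Z)$ preserves the bundle $\mathcal V=\{(x,u):J(x)u=0\}$. On $\mathcal V$,*
$$\frac d{d\tau}|r|^2\le-2\lambda_{\min}(\Theta)\,|r|^2.\tag{14}$$
*On $\mathcal V\cap\{r=0\}$, the equation is the differential equation in (6), with $\dot X=-u$.*

*Proof.* Let $\bar m=u+U\pi_x(n)$, so that $\dot x=-\bar m$. By (8), $P^\perp(\partial_mP)Un=0$. Therefore
$$P^\perp\dot u=-\gamma P^\perp u-P^\perp(\partial_{\bar m}P)u.$$
Using (8) again,
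$$\frac d{d\tau}(P^\perp u)=P^\perp\dot u+(\partial_{\bar m}P)u=-\gamma P^\perp u+P(\partial_{\bar m}P)P^\perp u .$$
This equation is linear in $P^\perp u$, so $\mathcal V$ is invariant.

On $\mathcal V$, equation (11) gives $\dot r=-G\bar a^{-1}Gr$. Since $\bar a^{-1}\succeq I$, inequality (14) follows.

Now let $r=0$. Then $\pi_x(n)=0$, so $M=\pi_x(nn^\top)$ satisfies
$$M=\mathcal LM+\theta G^2.$$
This is (4) for $Q=UMU^\top$. Its solution is unique because $\mathcal L$ is a contraction, and $\Lambda=G^{-1}MG^{-1}$.

Apply Lemma 1 with $\omega=G^{-1}n$. The terms linear in $n$ average to zero, so
$$\dot x=-u,\qquad\dot u=-\gamma u-(\partial_uP)u+F(x).$$
By (8), $P(\partial_uP)u=0$. Hence $P\ddot x=-\gamma\dot x-F(x)$. □

*Proof of Theorem 2.* Choose $\mathcal K$ to contain the curve $(X,-\dot X)$ in its interior. By Lemmas 2 and 3, the maximal deviation from this curve up to time $\nu$ has $L^p$ norm at most $C\sqrt\eta$. An exit before time $\bar\tau/\eta$ requires a deviation of fixed size. Its probability is therefore at most $C\eta^{p/2}\le C\lambda^{-p}$. Markov's inequality gives the stated bound.

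Since $M=\sum_{k\ge0}\mathcal L^k(\theta G^2)\succeq\theta G^2$, we have $\Lambda\succeq\theta I$.

For (P), equation (4) gives $Q=\theta H$. Thus $\Lambda=\theta I$ and $F=\frac\theta2\nabla_\Gamma\operatorname{tr}H$.

For (S), every realization of $g$ satisfies
$$(I-A)\,L^2P^\perp\,(I-A)+gg^\top=L^2P^\perp.$$
Hence $Q=L^2P^\perp$ and $\Lambda=L^2\Theta^{-1}$. Substituting $\partial_v\log\det\Theta=\operatorname{tr}(\Theta^{-1}\partial_v\Theta)$ into (5) proves (7). □

## B. Convergence Analysis

Write $Z^\star=(x^\star,0)$.

**Lemma 4.** *Under the hypotheses of Theorem 3, $Z^\star$ is an exponentially stable equilibrium of $\bar h$ on $\mathcal V$. Its basin of attraction contains $\mathcal C\times\{0\}$.*

*Proof.* Choose smooth coordinates $(r,y)$ on $\mathcal V$ centered at $Z^\star$. Then $\dot y=Y(r,y)$ with $Y$ Lipschitz.

By Lemma 3 and (7), $Y(0,\cdot)$ is smooth. The eigenvalues of its linearization solve $s^2+\gamma s+\mu=0$, where $\mu>0$ ranges over the eigenvalues of the Hessian of $W|_\Gamma$ at $x^\star$. They all have negative real part. So there is a positive definite quadratic form $\ell$ such that, near $Z^\star$,
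$$\frac d{d\tau}\ell(y)\le-|y|^2+C|y||r|.$$
By (14), $\ell(y)+C'|r|^2$ decays exponentially when $C'$ is large. This proves exponential stability.

Along (6),
$$\frac d{d\tau}\Big(\tfrac12|\dot X|^2+W(X)\Big)=-\gamma|\dot X|^2.$$
A trajectory started at rest in $\mathcal C$ therefore stays in $\mathcal C$ and has bounded speed. By LaSalle's principle, it approaches the set where $\dot X=0$ and $\nabla_\Gamma W=0$. Over $\mathcal C$, that set is $\{Z^\star\}$. □

### B.1. Proof of Theorem 3

*Proof.* **Step 1: deterministic choices.** The basin in Lemma 4 is open in $\mathcal V$, and attraction is uniform on its compact subsets. Choose a compact neighborhood $\mathcal X$ of $\mathcal C$ such that $\mathcal X\times\{0\}$ lies in the basin. Choose a closed ball $\mathcal B\subset\mathcal V$ of radius $\rho$ around $Z^\star$ on which the exponential stability estimate holds.

There is $\tau_0$ such that, at every time $\tau\ge\tau_0$, the flow:

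- maps $\mathcal X\times\{0\}$ to within $\rho/2$ of $Z^\star$;
- reduces the distance to $Z^\star$ of every point of $\mathcal B$ by at least half.

The forward trajectories from these two sets have compact closure. Choose $\delta_0\le\rho/2$ so that the closed $2\delta_0$-neighborhood $\mathcal K$ of this closure lies in $\mathcal O\times\mathbb R^d$.

**Step 2: blocks of rounds.** Divide time into blocks of $\lceil\tau_0/\eta\rceil$ rounds. Let $E_j$ be the stopped tracking error of Lemma 2 in block $j$, so that $\|E_j\|_{L^p}\le C_p\sqrt\eta$. Let
$$\mathcal E=\{E_j\le\delta_0\text{ for all }j\le\eta^{-q}\}.$$
Taking $p>4q$ and applying a union bound gives $\mathbb P(\mathcal E)\ge1-\eta^q$ for small $\eta$.

On $\mathcal E$, induction shows that the process does not leave $\mathcal K$ during these blocks, and that every block after the first starts in $\mathcal B$. If $d_j$ is the distance to $Z^\star$ at the start of block $j$, then
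$$d_1\le\rho,\qquad d_{j+1}\le\tfrac12d_j+E_j\quad(j\ge1).$$
Therefore
$$\|d_j\mathbf 1_{\mathcal E}\|_{L^2}\le2^{1-j}\rho+2C_2\sqrt\eta.$$
Within block $j\ge1$, the distance is at most $Cd_j+E_j$. After $O(\log(1/\eta))$ blocks this gives the bound on $|x_t-x^\star|^2$. Finally, $f(x)\le C|x-x^\star|^2$ on compact sets. □

### B.2. Proof of Theorem 4

*Proof.* We use Le Cam's two-point method. The two problems have the same Jacobian. Replacing $r$ by $r-\delta e_1$ has the same effect on an update as shifting the first label-noise coordinate by $-\delta$. The whole interaction can thus be simulated from $T$ independent draws with density $\varrho$ or $\varrho(\cdot+\delta)$, together with randomness common to both problems.

The Hellinger affinity of one draw is
$$1-\tfrac12\big\|\sqrt\varrho-\sqrt{\varrho(\cdot+\delta)}\big\|_2^2\ \ge\ 1-\frac{\mathcal I\delta^2}8=1-\frac1{8T}.$$
The affinity of $T$ draws is at least $7/8$. The total variation distance between the two laws of the output $\hat x$ is therefore at most $\sqrt{1-49/64}<1/2$.

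The events $\{|r_1(\hat x)|<\delta/2\}$ and $\{|r_1(\hat x)-\delta|<\delta/2\}$ are disjoint. Their probabilities under the respective problems sum to at most $3/2$. On one of the problems, the loss is thus at least $\delta^2/8=1/(8\mathcal IT)$ with probability at least $1/4$. □
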